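# On the Worst-Case Backlog of Queue-Based CSMA Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Queue-based CSMA with weights $f(q)=\log(1+q)/g(q)$ is known to be stable at loads close to capacity when every weight is kept above a small fraction of the largest one. This floor is commonly regarded as a proof device, and a slowly growing $g$ is expected to give the shortest queues. We show that both beliefs fail in the worst case. We consider single-site updates, any fixed load below capacity, and any fixed concave $f$ for which $g$ increases to infinity and a mild regularity condition holds. In this setting we determine the largest stationary mean backlog over all $N$-link conflict graphs, up to a polynomial change of $N$. With $\Phi=f^{-1}\circ\log\circ\, g^{-1}$, it is $\Phi(N^{\Theta(1)})$ with the floor and $\Phi(\exp(N^{\Theta(1)}))$ without it. Thus, without the floor, every such weight function has at least doubly exponential backlog on some networks, at arbitrarily small fixed load. With or without the floor, $\log q/\log\log q$ is one exponential worse than $\sqrt{\log q}$.

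## I. INTRODUCTION

Links of a wireless network that interfere with each other cannot transmit together, so a medium access protocol has to choose an independent set of a conflict graph in every time slot. Maximum weight scheduling [1] keeps the queues stable whenever this is possible, but it is centralized and computationally hard. Carrier Sense Multiple Access (CSMA) replaces it by Glauber dynamics on the independent sets, which the links can run by listening to the channel.

Jiang and Walrand [2] showed that CSMA with suitably tuned parameters achieves the capacity region. Rajagopalan, Shah, and Shin [3], [4] obtained throughput optimality with weights $\log\log q$, where $q$ is the queue length. Ghaderi and Srikant [5] treated the weights $\log(1+q)/g(q)$, where $g$ may increase arbitrarily slowly. On the basis of simulations, they recommended weights close to $\log q$. In [3]–[5], each weight is raised to a *floor* that depends on the longest queue in the network. It is suggested in [5] and [6] that the floor can be dropped.

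Much less is known about the size of the queues. Bouman, Borst, and van Leeuwaarden [7] proved lower bounds that grow as the load approaches capacity. Castiel et al. [8] found heavy-traffic limits on complete graphs. For fixed weights, polynomial upper bounds hold at low load on graphs of bounded degree [9]. Complexity assumptions rule out polynomial queues for efficient policies on general graphs [10], and sufficiently aggressive weights can be unstable [6]. These results do not say which of the stable weight functions is best in a large network, or what the floor contributes.

In this paper, we answer both questions for the worst-case stationary backlog, under single-site updates and a mild regularity condition on the weight function. The answer is governed by one function $\Phi$, which is large if either $f$ or $g$ grows slowly. With the floor, the backlog is $\Phi$ of a polynomial in the number of links. Without it, the backlog is $\Phi$ of an exponential. The lower bounds are the main contribution, and they hold at every fixed positive load.

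The lower bounds come from the failure of reversibility. A short queue has a larger weight after it has been blocked than after it has been served, so it can drive a ratchet. We connect such ratchets through a gear train of exponential ratio, and the resulting device pumps the network out of its efficient schedules. The backlog that results is far larger than the mixing time of the corresponding Glauber dynamics.

Several ingredients have precedents. The comparison of a non-reversible CSMA chain with a reversible one through the Markov chain tree theorem is due to Shah, Shin, and Tetali [11]. Owen and Horowitz [12] showed, by a different mechanism, that driven biochemical systems can have sensitivity exponential in their number of sites. Exponentially long paths between independent sets are familiar from reconfiguration problems [13]. The persistent use of inefficient schedules is also the cause of instability in [6].

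Section II describes the model, and Section III states the main result. Section IV contains the proof, with the proofs of several lemmas deferred to the appendices. Section V concludes.

## II. MODEL OF WIRELESS NETWORK

There are $N$ links, which are the nodes of a conflict graph $G(V,E)$. Two links *conflict* if they are adjacent, and are *compatible* otherwise. A schedule is an independent set, identified with its indicator vector, and $\mathcal M$ is the set of schedules. A link is *blocked* if one of its neighbors is active.

Time is slotted. The arrivals $a_l(t)$ are independent Bernoulli variables with means $\lambda_l$. If $x(t)$ is the schedule in slot $t$, then

$$q_l(t)=(q_l(t-1)-x_l(t))^++a_l(t).$$

We write $q_{max}=\max_l q_l$. The capacity region is

$$\Lambda=\{\lambda\ge0:\ \lambda<\mu\text{ for some }\mu\in\mathrm{Co}(\mathcal M)\}.$$

If $\lambda\in\rho\Lambda$ with $\rho<1$, then drawing schedules independently from a suitable distribution keeps each mean queue below a constant that depends only on $\rho$. The large backlogs found below are therefore caused by the algorithm.

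## III. MAIN RESULT

### A. The two algorithms

The weight of link $l$ in slot $t$ is

$$W_l(t)=\max\{f(q_l(t-1)),\ \eta f(q_{max}(t-1))\}.$$

In each slot, one link $l$ is selected uniformly at random. If it is blocked, it stays inactive. Otherwise it is active with probability $e^{W_l(t)}/(1+e^{W_l(t)})$, and inactive with the remaining probability. The other links keep their states.

The *floored algorithm* has $\eta=\epsilon/(2N)$, where $0<\epsilon<1$. It is the basic algorithm of [5]. The *local algorithm* has $\eta=0$.

### B. Worst-case backlog

Let $f:[0,\infty)\to[0,\infty)$ be continuous, increasing, concave, and continuously differentiable on $(0,\infty)$, with $f(0)=0$. We call $f$ *admissible* if, for large $x$,

$$g(x):=\frac{\log(1+x)}{f(x)}\ \text{ increases strictly to }\infty,\qquad xf'(x)\ge e^{-2f(x)}.\tag{1}$$

The first condition describes the weights of [5]. The second is a regularity condition, which prevents $f$ from being locally much flatter than $\log\log x$. For large $\Gamma$, define

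$$\Phi(\Gamma)=f^{-1}\big(\log g^{-1}(\Gamma)\big).$$

Fix $0<\rho\le1-\epsilon$. Let $B_{fl}(N)$ and $B_{loc}(N)$ be the suprema of the stationary mean of $q_{max}$ under the floored and the local algorithm, over all $N$-link conflict graphs and all $\lambda\in\rho\Lambda$. The stationary distributions exist by Proposition 1 below.

**Theorem 1.** *Let $f$ be admissible, $0<\epsilon<1$, and $0<\rho\le1-\epsilon$. There are constants $c,C>0$ such that, for all sufficiently large $N$,*

$$\Phi\big(cN/\log^2N\big)\le B_{fl}(N)\le\Phi(CN^2),$$

$$\Phi\big(2^{c\sqrt N}\big)\le B_{loc}(N)\le\Phi(3^N).$$

The three weight functions named in [5] are admissible. Computing $\Phi$ for them gives the following table, in which $0<\theta<1$ and $N^{\Theta(1)}$ lies between two positive powers of $N$.

| $f(x)$ | $\Phi(\Gamma)$ | $B_{fl}(N)$ | $B_{loc}(N)$ |
|---|---|---|---|
| $\log\log(e+x)$ | $\exp\exp\Gamma^{1+o(1)}$ | $\exp\exp N^{\Theta(1)}$ | $\exp\exp\exp N^{\Theta(1)}$ |
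| $(\log(1+x))^{1-\theta}$ | $\exp\Gamma^{\frac1{\theta(1-\theta)}+o(1)}$ | $\exp N^{\Theta(1)}$ | $\exp\exp N^{\Theta(1)}$ |
| $\frac{\log(1+x)}{\log(e+\log(1+x))}$ | $\exp\exp\Gamma^{1+o(1)}$ | $\exp\exp N^{\Theta(1)}$ | $\exp\exp\exp N^{\Theta(1)}$ |

We will see that $\Phi(\Gamma)\ge g^{-1}(\Gamma)\ge e^\Gamma$, which gives the following.

**Corollary 1.** *Under the assumptions of Theorem 1, for large $N$,*

$$B_{fl}(N)\ge g^{-1}(cN/\log^2N)\ge e^{cN/\log^2N},\qquad B_{loc}(N)\ge g^{-1}(2^{c\sqrt N})\ge\exp(2^{c\sqrt N}).$$

Hence no admissible function has fewer exponentials than the middle row of the table. Moving toward $\log q$ by slowing down $g$ makes the worst case arbitrarily bad.

## IV. PROOF OF THE MAIN RESULT

### A. Preliminaries

For large $\Gamma$, put

$$w=\log g^{-1}(\Gamma),\qquad\delta=f(e^w),\qquad R=\Phi(\Gamma)=f^{-1}(w).$$

Differentiating $f=\log(1+x)/g$, and integrating the second condition in (1), we get

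$$f'(x)\le\frac1{\Gamma x}\quad(x\ge e^w),\qquad\delta\ge\tfrac12\log w.\tag{2}$$

We have $\Gamma\delta=\log(1+e^w)$, so $\delta\le w$ and $R\ge e^w$. Also $\log(1+R)=wg(R)$. Both $\delta$ and $g(R)$ increase to infinity with $\Gamma$. Therefore, for large $\Gamma$,

$$w\le\Gamma\delta\le w+1,\qquad w\ge\Gamma,\qquad\log(1+R)\ge\Gamma w,\qquad\Phi(3\Gamma)\ge\Phi(\Gamma)^2.\tag{3}$$

The next two lemmas are proved in Appendix A.

**Lemma 1.** *Suppose that the weights in slots $1,\dots,T$ are determined by the past, lie in $[0,\bar W]$, and are within $\Delta$ of a fixed vector $v\in[0,\bar W]^N$ in each coordinate. Then*

$$\frac1T\sum_{t=1}^T\mathbb E[v\cdot x(t)]\ge\max_{\sigma\in\mathcal M}v\cdot\sigma-N-2^{N+1}\Delta-\frac{2N^2\bar W\,(N(1+e^{\bar W}))^N}{T}.$$

**Lemma 2.** *Consider a star with $N$ links, with arrival rate $\rho/2$ at the center and zero at the leaves. For large $N$, under either algorithm, the stationary mean of $q_{max}$ is at least $(\rho/4)f^{-1}(N/3)$.*

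### B. Upper bounds

**Proposition 1.** *Let $f$ be admissible, let $\lambda\in(1-\epsilon)\Lambda$, and let $\Gamma$ exceed a constant depending on $f$. Suppose that $\Gamma\ge1000N^2/\epsilon$ for the floored algorithm, or $\Gamma\ge1000N2^N/\epsilon$ for the local algorithm. Then there is a unique stationary distribution, and under it $\mathbb E\,q_{max}\le\Phi(\Gamma)^2$.*

*Proof:* Start from a state with $Q=q_{max}\ge R$. Put $\bar w=f(Q)\ge w$ and $T=\lceil e^{2N\bar w}\rceil$. Since $g\ge\Gamma$ on $[e^w,\infty)$,

$$Q\ge T^4,\qquad f(T^2)\le5N\bar w/\Gamma.$$

Let $v$ be the initial weight vector. During $T$ slots, the weights stay below $\bar w+1$ and within some $\Delta$ of $v$.

For the local algorithm, concavity allows $\Delta=f(T)$. For the floored algorithm, $\eta\bar w\ge f(T^2)$, so $y\mapsto\max\{f(y),\eta\bar w\}$ is $T^{-2}$-Lipschitz. The floor itself moves by at most $1/T$, so we may take $\Delta=2/T$. In both cases $2^{N+1}\Delta\le\epsilon\bar w/20$, and the last term in Lemma 1 is at most $1$.

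Let $U=\sum_l\int_0^{q_l}f$. Service can be wasted only at links with $q_l(0)<T$. Hence

$$U(T)-U(0)\le\sum_lf(q_l(0))\sum_{t=1}^T(a_l(t)-x_l(t))+2NTf(T).$$

Let $w^*=\max_\sigma\sum_lf(q_l(0))\sigma_l\ge\bar w$. The arrivals contribute at most $(1-\epsilon)w^*T$ in expectation. The floor adds at most $\epsilon\bar w/2$ to the weight of a schedule. By Lemma 1,

$$\frac{\mathbb E[U(T)-U(0)]}T\le-\epsilon w^*+\frac{\epsilon\bar w}2+N+\frac{\epsilon\bar w}{20}+1+2Nf(T)\le-\frac{\epsilon\bar w}4.$$

Now $U(0)\ge Q\bar w/2$ and $|U(T)-U(0)|\le NT(\bar w+1)$. It follows that

$$\mathbb E[U(T)^2-U(0)^2]\le-2TQ\le-\mathbb E\sum_{t<T}q_{max}(t).$$

From a state with $q_{max}<R$, one slot increases $U^2$ by at most $3N^2(R+1)f(R+1)^2\le R^2-q_{max}$. Summing over $j$ successive steps of these two kinds, which cover at least $j$ slots, gives

$$\sum_{t<j}\mathbb E\,q_{max}(t)\le U(0)^2+jR^2.$$

The time-averaged laws are therefore tight, and any limit is stationary with $\mathbb E\,q_{max}\le R^2$. It is unique because the empty state can be reached from every state. ■

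Together with (3), this proves the upper bounds of Theorem 1.

### C. A hard network

The lower bounds rest on the following statement.

**Proposition 2.** *Fix an admissible $f$ and $0<\rho<1$. There is a constant $C_0$ such that the following holds for all large $\Gamma$. If*

$$N\ge C_0\log^2\Gamma,\qquad\log N\le\delta/200,\qquad0\le\eta\le1/(20\Gamma),\tag{4}$$

*then there are an $N$-link conflict graph and $\lambda\in\rho\Lambda$ for which every stationary distribution satisfies $\mathbb P(q_{max}\ge R^{2/3})\ge1/2$.*

For the local algorithm, take $\Gamma=\exp\sqrt{N/C_0}$. Then $\delta\ge\frac12\log\Gamma$, so (4) holds for large $N$.

For the floored algorithm, take $\Gamma=N/\log^2N$. Either (4) holds, or $\delta<200\log N$. In the latter case $w\le\Gamma\delta\le N/3$, and Lemma 2 applies.

In all cases the mean backlog is at least $R^{1/2}\ge\Phi(\Gamma/3)$. Thus Theorem 1 follows from Proposition 2, which we now prove.

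The network is a ring. It has inefficient schedules, which are short arcs of the ring, and efficient schedules, called classes. Two small subnetworks, called pumps, dismantle any class that becomes active. Set

$$n=\lceil\log_2\Gamma\rceil+5,\quad b=16,\quad k_0=23(n+1),\quad k=18k_0,\quad K=\lceil4k/\rho\rceil.$$

*1) Pumps:* A pump has *rotors* $0,\dots,n$. Rotor $i$ takes a value $y_i$, which lies in $\mathbb Z_7$ if $i\le n-2$ and in $\{0,\dots,K\}$ otherwise. The gear ratios are $\gamma_1=\gamma_n=1$ and $\gamma_i=2$ for $1<i<n$. The values $y_{i-1}$ and $y_i$ *mesh* if

$$d_i:=y_{i-1}-\gamma_iy_i\in\{0,\dots,\gamma_i\},$$

where $d_i$ is computed modulo 7 for $i<n$ and in $\mathbb Z$ for $i=n$. A *configuration* is a vector $y$ whose consecutive values all mesh.

For each rotor $i$ and value $y$, there is a *group* $(i,y)$ of $b$ links, one of which is called its last link. For each $i<n$ and $e\in\mathbb Z_7$, there is one further link $\ell(i,e)$, called a *pawl*. Each rotor $i<n$ has a *partner* $i'$ and a bijection $\omega_i$ of $\mathbb Z_7$:

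$$i'=i-1,\ \ \omega_i(e)=\gamma_i(e+1)\quad(i\ge1),\qquad0'=1,\ \ \omega_0(e)=e.$$

The conflicts within a pump are the following. Congruences are modulo 7, and a conflict with a group is a conflict with each of its links.

- **(C1)** Different groups of the same rotor conflict. Groups of consecutive rotors conflict if their values do not mesh.
- **(C2)** The pawl $\ell(i,e)$ conflicts with all but the last link of each group $(i,y)$ with $y\equiv e$. It also conflicts with each group $(i',y)$ with $y\not\equiv\omega_i(e)$.

There are two pumps, called even and odd. Their links are called *special*. Let $S=O(K)$ be the number of special links.

*2) Classes:* A class has $K'=K+k_0+b+6$ links. They are $k_0+3$ *guards*, $b+3$ *anchors*, and *victims* numbered $1,\dots,K$. Each class is assigned to a pump, with which it has the following conflicts.

- **(C3)** Guards conflict with all groups. Victim $j$ conflicts with the groups $(n,y)$ for $y\ge j$, and with the groups $(n-1,y)$ for $y\ge j+1$.

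*3) The ring:* Put

$$\chi=2k\Big\lceil\frac{4(S+1)}{\rho K}\Big\rceil,\qquad m_0=2k(S+1),\qquad m=\chi K'+m_0=O(n^2).$$

Each position in $\mathbb Z_m$ carries one *heavy* and one *light* link. The heavy links at positions $0,\dots,\chi K'-1$ form $\chi$ classes, according to their residues modulo $\chi$. A class is assigned to the pump with the parity of its residue.

The special links are placed at the positions $\chi K'+2kj$, $1\le j\le S$, one per position. A group link is the heavy link at its position, and a pawl is the light link.

Two links are compatible exactly when one of the following holds:

1. Their cyclic distance is less than $k$.
2. They are in the same class.
3. They are in the same pump and do not conflict under (C1) or (C2).
4. One is in a class, the other is in the pump of that class, and they do not conflict under (C3).

The pairs in cases 2–4 are at distance at least $2k$. We call them *remote pairs*.

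We choose $C_0$ so that $2m\le N$, and add $N-2m$ isolated links without arrivals. Their queues are empty in stationarity, and we ignore them from now on. Each remaining link is selected with probability $1/N$.

A *window* is an arc of $k$ positions. Let $\mathcal F$ be the set of schedules that lie in a window and have at least $2k/3$ heavy links. Let $\mathcal F^*\subset\mathcal F$ consist of those with $k$ heavy links.

**Lemma 3.**

*(i) A schedule obtained by adding a link to a member of $\mathcal F$ is in $\mathcal F$.*

*(ii) A schedule with two links of a class lies within that class and its pump.*

*(iii) A schedule has at most $k_0$ special links. Its other links lie in one window or in one class.*

*Proof:* Since $m\ge3k$, links at pairwise distance less than $k$ lie in a window.

In (i), if the new link forms a remote pair with one member of the schedule, then it is at distance more than $k$ from all members. It must then form a remote pair with each of them. But a link forms remote pairs with at most $k/2$ heavy links of any window.

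In (ii), a third link must form a remote pair with one of the two, so it lies in the class or in its pump.

In (iii), the special links belong to one pump, with at most one group per rotor. So there are at most $b(n+1)+7n\le k_0$ of them. If the other links contain a remote pair, (ii) applies. Otherwise they lie in a window. ■

*4) Arrival rates:* For $v\in\mathbb R^m$ and $z\ge0$, let $\pi_{v,z}$ be the Gibbs distribution restricted to $\mathcal F$, with weight $v_i$ on heavy link $i$ and weight $z$ on every light link. Let $s_l(v,z)$ be the probability that link $l$ is active under it.

By rotation invariance, $s(u):=s_i(u\mathbf1,\eta u)$ is the same for all heavy links $i$, and it lies in $[2k/(3m),k/m]$. The arrival rates of heavy and light links are

$$\lambda_H=s(w),\qquad\lambda_L=e^{-14w}.$$

To serve these rates, use each class, and each of $m_0/k$ windows covering the other positions, for a fraction $k/m$ of the time. Serve the light links one at a time. The total fraction is at most $k/K'+m_0/m+m\lambda_L\le\rho/2+o(1)$. Hence $\lambda\in\rho\Lambda$.

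### D. A key lemma

All asymptotics below are for $\Gamma\to\infty$, uniformly under (4). Put

$$T=\lceil e^{kw}\rceil,\qquad R_0=\lfloor R/T^2\rfloor.$$

By (3), $T=R^{o(1)}$ and $R_0=R^{1-o(1)}$. Let $r\in[R_0,R]$ and $u=f(r)$. From (1) and (2),

$$0\le w-u\le3k\delta,\qquad\frac{e^{-3w}}r\le f'\le\frac2{\Gamma r}\ \text{ on }[r/2,3r/2].\tag{5}$$

For each fixed $j$, we have $m^j=o(\Gamma)$ and $m^j\delta=o(w)$. In particular, a product of $O(m)$ factors of the form $1/N$, $e^{-O(\delta)}$ or $e^{u-w}$ is $e^{-o(w)}$. We use this throughout.

A state is *balanced at level $r$* if every heavy queue is within $r/4$ of $r$ and every light queue is at most $r/4$. A *frame* is a period of $T$ slots that starts from a balanced state. For $2T$ slots after a balanced state, heavy weights lie in $[u-1,u+1]$, light weights are at most $u+1$, and the floor is at most $\delta/10$.

Fix a class. A schedule is *normal* if it contains all the anchors of the class and, for some configuration $y$ of its pump, all links of the groups $(i,y_i)$, $0\le i\le n$.

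**Lemma 4.** *Suppose that, at a stopping time in a frame, the schedule is normal with $y=0$ and all pawls of the pump have empty queues. With conditional probability $1-o(1)$, a normal schedule with $y_n=K$ is reached within $e^{18w}$ slots.*

See Appendix B for the proof. When $y_n=K$, all the victims are inactive. So the pump removes $K$ links of weight about $w$ in a time whose exponent does not depend on $K$. This is much shorter than the time needed to leave $\mathcal F$. Consequently the network behaves as if only the schedules in $\mathcal F$ existed.

**Lemma 5.** *At the start of a frame, let $v$ be the vector of heavy weights and let $z=\eta\max_iv_i$. Let $D$ be the number of light packets served in the frame. For every link $l$,*

$$\Big|\mathbb E\sum_{t=1}^Tx_l(t)-Ts_l(v,z)\Big|\le Te^{-12w}+e^{2w}\,\mathbb ED.$$

*If some light queue is initially at least $T$, then $\mathbb ED\ge Te^{-3w}$.*

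**Lemma 6.** *Let $v=u\mathbf1+\Delta$ with $\|\Delta\|_\infty\le1/m$, and let $z=\eta\max_iv_i$. Then*

$$\sum_i\Delta_i\big(s_i(v,z)-s(u)\big)\ge e^{-w-o(w)}\|\Delta\|_\infty^2.$$

*Moreover, $e^{-2w}\le s'(u)\le m$.*

These lemmas are proved in Appendices C and D.

### E. Lower bound in steady state

We now finish the proof of Proposition 2. We show that the heavy queues climb together from $R_0$ toward $R$, and then stay there long enough to dominate the stationary distribution.

Start from the state $\omega^*$ in which the schedule and the light queues are empty and all heavy queues equal $R_0$. Define a reference path by

$$r_0=R_0,\qquad r_{j+1}=r_j+T\big(s(w)-s(f(r_j))\big).$$

By Lemma 6 and (5), each increment lies between $Te^{-5w}(1-r_j/R)$ and $\min\{T,R-r_j\}$. So $r_j$ is nondecreasing, $r_j\le R$, and $r_j\ge R/2$ for $j\ge R$.

Let $L$ be the total light backlog, and define

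$$\Psi(q,r)=\sum_{i\text{ heavy}}\int_r^{q_i}(f(y)-f(r))\,dy,\qquad Z_j=\Psi(q(jT),r_j)+e^{3w}L(jT).$$

Suppose that $Z_j\le r_je^{-4w}$. By (5), the state is balanced at level $r=r_j$. Write $q,q'$ for the queues at the two ends of the frame, $r'=r_{j+1}$, and $\Delta_i=f(q_i)-f(r)$. Then $\|\Delta\|_\infty\le1/\Gamma\le1/m$. By concavity,

$$\partial_y\Psi(q',y)=-f'(y)\sum_i(q_i'-y)\le-\sum_i(f(q_i')-f(y)).$$

Changing first $q$ and then $r$, and using $r'\ge r$, we obtain

$$\Psi(q',r')-\Psi(q,r)\le\sum_i\Delta_i\big(q_i'-q_i-(r'-r)\big)+3mT^2/r.$$

Heavy queues do not empty in a frame. Lemmas 5 and 6 therefore give, conditionally on the past,

$$\mathbb E[Z_{j+1}-Z_j]\le-Te^{-w-o(w)}\|\Delta\|_\infty^2-\tfrac12e^{3w}\,\mathbb ED+2mTe^{-11w}.$$

Suppose also that $Z_j\ge re^{-4w}/2$. One of the two terms of $Z_j$ is then at least $re^{-4w}/4$. If it is $\Psi$, then $\|\Delta\|_\infty\ge e^{-4w}/m$, because $\Psi\le mr\|\Delta\|_\infty/4$. Otherwise some light queue exceeds $T$, and $\mathbb ED\ge Te^{-3w}$. In both cases,

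$$\mathbb E[Z_{j+1}-Z_j]\le-Te^{-10w}.\tag{6}$$

Also, $|Z_{j+1}-Z_j|\le Te^{4w}$ from any balanced state.

Let $j^*$ be the first index with $Z_j>r_je^{-4w}$. On the event $j^*=j$, let $i<j$ be the last index with $Z_i\le r_je^{-4w}/2$. It exists because $Z_0=0$. Between $i+1$ and $j$, the process rises by at least $r_je^{-4w}/4$, and (6) applies at each step because the reference path is nondecreasing. Azuma's inequality and a union bound over $i$ give

$$\mathbb P(j^*=j)\le j\exp(-r_je^{-23w}/T).$$

Put $J=\lfloor\exp(Re^{-24w}/T)\rfloor$. Summing separately over $j<R$ and $j\ge R$, we get

$$\mathbb P(j^*\le J)\le R^2e^{-R_0e^{-23w}/T}+J^2e^{-Re^{-23w}/(2T)}=o(1).$$

Thus, with probability at least $1/2$, the heavy queues exceed $R/4$ from time $t_1=\lceil R\rceil T$ to time $t_2=JT$. In particular, the chain avoids $\omega^*$ during that interval.

Let $\nu$ be a stationary distribution. Consider the event that the chain is at $\omega^*$ at time $t$ and avoids it during $[t+t_1,t+t_2]$. As $t$ runs over the multiples of $t_1$ in $[0,t_2]$, these events are disjoint. Hence $\nu(\omega^*)\le2t_1/t_2$.

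From any state with $q_{max}\le R_0$, the chain can reach $\omega^*$ in a fixed number $t_0\le3mR_0$ of slots. It switches every link off, serves each link in turn for $R_0$ slots without arrivals, and then receives $R_0$ packets at every heavy link while staying idle. Each prescribed slot has probability at least $e^{-2w}$. Therefore

$$\nu(q_{max}\le R_0)\le e^{6mwR_0}\,\frac{2t_1}{t_2}=o(1),$$

because $mwR/T^2=o(Re^{-24w}/T)$. Since $R_0\ge R^{2/3}$, this proves Proposition 2 and Theorem 1. ■

## V. CONCLUSIONS

For admissible weight functions and single-site updates, we determined the worst-case stationary backlog of queue-based CSMA at fixed load, up to a polynomial change in the number of links. The weight floor replaces an exponential by a polynomial in the argument of $\Phi$. The fewest exponentials are attained by the weights $(\log(1+q))^{1-\theta}$, while both $\log\log q$ and $\log q/\log\log q$ cost one more.

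The hard networks are dense, and their arrival rates depend on $f$ and $N$. The result therefore does not contradict the simulations of [5] on a small grid. We have not treated geometric conflict graphs or parallel updates. It also remains to close the gap between $\sqrt N$ and $N$ in the exponent for the local algorithm.

## APPENDIX A

*Proof of Lemma 1:* Let $P$ be the Glauber kernel with weights $v$, and let $\pi$ be its stationary distribution. Define

$$\mu(\sigma)=\frac1T\sum_{t=0}^{T-1}\mathbb P(x(t)=\sigma),\qquad\mu(\sigma)\bar P(\sigma,\sigma')=\frac1T\sum_{t=0}^{T-1}\mathbb P(x(t)=\sigma,\,x(t+1)=\sigma'),$$

with $\bar P(\sigma,\cdot)=P(\sigma,\cdot)$ if $\mu(\sigma)=0$. The off-diagonal entries of $\bar P$ and $P$ agree up to a factor $e^{\pm\Delta}$.

By the Markov chain tree theorem [14], the stationary probability of a state is proportional to the sum, over spanning trees directed toward it, of the products of the transition probabilities. A tree has fewer than $2^N$ edges. So the stationary distribution $\bar\pi$ of $\bar P$ satisfies $\log(\bar\pi/\pi)\le2^{N+1}\Delta$. Averaging this under $\bar\pi$, whose entropy is at most $N$, gives

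$$\mathbb E_{\bar\pi}[v\cdot\sigma]\ge\max_\sigma v\cdot\sigma-N-2^{N+1}\Delta.$$

Next, $\|\mu\bar P-\mu\|_1\le2/T$, and $\bar P^N(\sigma,\emptyset)\ge\alpha:=(N(1+e^{\bar W}))^{-N}$ for all $\sigma$. Hence

$$\|\mu-\bar\pi\|_1\le2N/T+(1-\alpha)\|\mu-\bar\pi\|_1.$$

The average law over slots $1,\dots,T$ is $\mu\bar P$, which is therefore within $2N/(\alpha T)$ of $\bar\pi$. The claim follows since $0\le v\cdot\sigma\le N\bar W$. ■

*Proof of Lemma 2:* We balance activations and deactivations, as in [7]. Let $p_j$ be the stationary probability that the center is inactive and $j$ leaves are active. Weights are nonnegative, so $(N-1-j)p_j\le(j+1)p_{j+1}$. Thus $p_j\ge\binom{N-1}jp_0$, and $p_0\le2^{1-N}$.

The weight of the center $c$ is at most $f(q_{max})$, so balance at the center gives $\mathbb E[x_c/(1+e^{f(q_{max})})]\le p_0$. Hence

$$\mathbb P(x_c=1,\ f(q_{max})\le N/3)\le(1+e^{N/3})2^{1-N}=o(1).$$

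Stationarity requires $\mathbb P(x_c=1)\ge\rho/2$, and the claim follows. ■

## APPENDIX B

We first record an observation.

**(O)** *If $j$ given heavy links are active at a stopping time in a frame, then the probability that all are inactive $t\le T$ slots later, with none having been blocked in between, is at most $e^{j(1-u)}$.*

To see this, generate each update from an independent uniform variable $\xi$, and make an unblocked link inactive if $\xi\le1/(1+e^{W})$. The event requires $\xi\le e^{1-u}$ at the latest update of each of the $j$ links. Given the sequence of selected links, these are $j$ independent variables.

*Proof of Lemma 4:*

*1) The gears.* Consider a configuration with $y_n<K$, and a change of a single value $y_i$ by $h\ne0$ that gives another configuration. The change replaces $d_i$ by $d_i-\gamma_ih$ and $d_{i+1}$ by $d_{i+1}+h$.

For $0<i<n$, the constraint on $d_{i+1}$ lets us take $|h|\le2$. Then $d_i-\gamma_ih\in[-4,6]$, so its constraint modulo 7 must hold in $\mathbb Z$, and $h=\pm1$. For $i=0$ and $i=n$, the same follows from $\gamma_1=\gamma_n=1$.

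Rotor $i$ can *advance* ($h=1$) exactly when $d_i=\gamma_i$ and $d_{i+1}<\gamma_{i+1}$. It can *retreat* ($h=-1$) only when $d_i=0$ and $d_{i+1}>0$. Conditions on $d_0$ and $d_{n+1}$ are omitted. Hence, for $i<n$,

$$\text{$i$ can advance}\Rightarrow y_{i'}\equiv\omega_i(y_i),\qquad\text{$i$ can retreat}\Rightarrow y_{i'}\not\equiv\omega_i(y_i).\tag{7}$$

A configuration is *taut* if $d_i=\gamma_i$ for all $i$. In that case rotor $n$ can advance. Otherwise rotor $j-1$ can advance, where $j$ is the first index with $d_j<\gamma_j$.

Define integers $Y_n=y_n$ and $Y_{i-1}=\gamma_iY_i+d_i$, and let $\Pi=\sum_iY_i$. An advance or retreat of rotor $i$ changes only $Y_i$, so it changes $\Pi$ by $+1$ or $-1$. We have $0\le\Pi\le e^{o(w)}$. The values of $\Pi$ at different taut configurations are at least $2^{n-1}\ge16\Gamma$ apart.

*2) Excursions.* A *drop* is the deactivation of an anchor or of a group link. Its conditional probability in any slot is at most $e^{1-u}$. An *excursion* is a maximal run of slots in which the schedule is not normal. It starts with a drop.

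Let $\tau=\lceil e^{w/200}\rceil$. The probability that an excursion starts in a given slot and has $j$ drops within $\tau$ slots is at most

$$e^{1-u}(\tau e^{1-u})^{j-1}.\tag{8}$$

A *breakdown* occurs at the first time that one of the following happens:

- (a) an excursion has $b+2$ drops;
- (b) an excursion lasts $\tau$ slots;
- (c) the pawls have received more than $e^{4w}$ packets in total;
- (d) $\lceil e^{17.5w}\rceil$ slots have elapsed.

Before a breakdown, pawl weights are at most $f(e^{4w})\le4\delta$. At least two anchors are active, so the schedule lies within the class and its pump. Vacating a rotor takes $b$ drops, so at most one rotor is vacated in an excursion. In particular, the guards stay inactive, and consecutive normal schedules differ in at most one rotor.

Before a breakdown, a normal schedule can be restored within $2m$ slots with probability $e^{-o(w)}$. To do so, switch off the pawls, and complete the anchors and all partly active groups. A vacant rotor can take its old value, with one exception. If rotor $n$ had value $j$, victim $j$ may have become active. In that case $y_{n-1}=j$ by (C3), so the victims below $j$ are blocked, and rotor $n$ can take the value $j-1$.

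Repeating this trial shows that a breakdown of type (b) has probability $o(1)$. The same holds for type (a) by (8) with $j=18$, and for type (c) by Markov's inequality. It remains to show that the expected time until $y_n=K$ or a breakdown is $o(e^{17.5w})$, which also makes type (d) unlikely.

Put $\kappa=e^{\delta/2-bu}$ and $\tau_1=\lceil4/\kappa\rceil=e^{(16+o(1))w}$. Divide time into *rounds*. A round starts at a normal schedule. It ends at a breakdown, or at the first normal schedule at which the configuration has changed or $\tau_1$ slots have elapsed. It lasts at most $2\tau_1$ slots. The estimates below are conditional on the history at the start of a round.

*3) Retreats are rare.* Suppose that rotor $i$ can retreat. Until its group is vacated, a link of that group can be blocked only by the pawl $\ell(i,y_i)$, and by nothing if $i=n$. By (7), activating this pawl requires $(b-1)+b\ge b+2$ drops in one excursion. So it stays inactive until a breakdown.

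By (O), the probability that the round ends with a retreat is at most

$$2\tau_1(n+1)e^{b(1-u)}\le\beta:=\tfrac13e^{-\delta/3}.\tag{9}$$

*4) Advances are likely.* Let $P_+$ be the probability that the round ends with an advance or a breakdown.

Suppose first that the configuration is not taut. Choose a rotor $i<n$ that can advance, and let $\ell=\ell(i,y_i)$. Call a time *good* if the schedule is normal, $q_\ell\ge2e^w$, and every unblocked pawl has an empty queue. From a good time, consider the following sequence, with no arrivals at pawls during it.

1. Drop the first $b-1$ links of $(i,y_i)$ in consecutive slots, and activate $\ell$.
2. Wait any number of slots between $0$ and $e^\delta$, with no drop and with $\ell$ active.
3. Select each pawl $\ell(j,e)$ with $j'=i$ and $\omega_j(e)\equiv y_i$, and leave it inactive.
4. Drop the last link of $(i,y_i)$, and activate the $b$ links of $(i,y_i+1)$.

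The weight of $\ell$ stays at least $\delta$. So each waiting time in step 2 is survived with probability at least $1-1/N-o(1)\ge1/2$.

Step 3 involves at most two pawls. Each is either blocked by its own rotor, or has an empty queue and weight at most $\delta/10$.

Step 4 is feasible. The pawl $\ell(i,y_i+1)$ is blocked by the partner rotor, by (7). The other pawls that conflict with the new group were either handled in step 3 or blocked by the last link of the old group. Any conflicting victim is blocked by rotor $n$.

Different waiting times give disjoint events. By (4), the total probability is at least

$$\tfrac12e^{\delta}\,e^{-\delta/5}\,e^{-b(u+1)}(4N)^{-(2b+3)}\ge\kappa.$$

The sequence is a single excursion that ends the round, so the events for different starting times are also disjoint. Thus $P_+\ge\kappa\,\mathbb EG$, where $G$ is the number of good times before the round ends.

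To bound $G$, consider the first $\tau_1$ slots, stopped at the end of the round.

- The expected number of times that are not normal is at most $\tau_1\tau e^{1-u}=o(\tau_1)$.
- Whenever an unblocked pawl has a nonempty queue, a pawl packet is served in the next slot with probability at least $1/(2N)$. The expected number of such times is therefore at most $2Ne^{4w}=o(\tau_1)$.
- The pawl $\ell$ is served only in excursions with at least $b-1$ drops. By (8), its expected service is at most $\tau_1(\tau e^{1-u})^{b-1}\le e^{1.1w}$. In $\tau_1/2$ slots it receives a binomial number of packets with mean $e^{(2+o(1))w}$. So, outside an event of probability $o(1)$, $q_\ell\ge2e^w$ throughout the second half.

Hence, outside an event of probability $o(1)$, a round that lasts $\tau_1$ slots has $G\ge\tau_1/4$. With (9), this gives

$$P_+\ge(\kappa\tau_1/4)(1-P_+-o(1)),$$

and so $P_+\ge1/3$.

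Now suppose that the configuration is taut. From any normal time, the chain can drop the group $(n,y_n)$, switch off victim $y_n+1$, and activate the group $(n,y_n+1)$. The lower victims are blocked by rotor $n-1$, and no pawl conflicts with rotor $n$. This sequence has probability at least $e^{-(b+1+o(1))w}$. Counting normal times in place of good times gives $P_+\ge p_*:=e^{-1.1w}$.

*5) The number of rounds.* Let $p_j=p_*$ if $j$ is the value of $\Pi$ at a taut configuration, and $p_j=1/3$ otherwise. Define

$$c_{-1}=0,\qquad c_j=(1+\beta c_{j-1})/p_j,\qquad\psi(j)=\sum_{0\le i<j}c_i.$$

Count a breakdown as an increase of $\Pi$ by one. Then $\psi(\Pi)$ increases in expectation by at least $p_jc_j-\beta c_{j-1}=1$ in each round.

Between taut values, $c_j=3+3\beta c_{j-1}$. The taut values are at least $16\Gamma$ apart, and

$$(3\beta)^{16\Gamma-1}\le e^{-5\Gamma\delta}\le e^{-5w}.$$

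By induction, $c_j\le7$ just before each taut value, and $c_j\le2/p_*$ everywhere. Hence $\psi\le e^{1.2w}$ on its whole range.

By optional stopping, the expected number of rounds until $y_n=K$ or a breakdown is at most $e^{1.2w}$. The expected time is at most $2\tau_1e^{1.2w}=o(e^{17.5w})$, as required. ■

## APPENDIX C

*Proof of Lemma 5:*

*1) Returning to $\mathcal F^*$.* Put $T_1=\lceil e^{(k_0+1)w}\rceil$. By Lemma 3(iii), from any schedule the chain can switch off the special links and then fill a window or a class. This takes at most $2m$ slots and has probability at least $e^{-(k_0+o(1))w}$. So, with probability $1-o(1)$, within $T_1$ slots the schedule visits $\mathcal F^*$ or contains a whole class.

In the second case, as long as two guards are active, the schedule lies within the class and the pawls of its pump. These links are mutually compatible, so none of them is blocked. By (O), the probability that fewer than two guards are active at some time in the next $T_1$ slots is at most

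$$T_1(k_0+3)e^{(k_0+2)(1-u)}=o(1).$$

While one of these pawls has a nonempty queue, a light packet is served with probability at least $1/(2N)$ per slot. So, with probability $1-o(1)$, within $T_1$ slots either $T_1/(4N)$ light packets are served, or a *ready* state is reached. A ready state has its schedule within the class and these pawls, and all these pawls have empty queues.

From a ready state, the chain can switch off the guards and pawls and form a normal schedule with $y=0$, with no pawl arrivals. This has probability at least $e^{-(k_0+3+o(1))w}$. By Lemma 4, it then reaches $y_n=K$ with probability $1-o(1)$. At that point only anchors and special links are active. Switching them off and filling a window has probability at least $e^{-(k_0+b+3+o(1))w}$. Altogether, $\mathcal F^*$ is reached from a ready state within $T_1$ slots with probability at least $p:=e^{-3k_0w}$.

Consequently, for any period of $3T_1$ slots in the frame, conditionally on the past,

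$$\frac1p\,\mathbb P(\mathcal F^*\text{ is visited})+\frac{4N}{T_1}\,\mathbb E[\text{light packets served}]\ge\frac12.\tag{10}$$

*2) Time outside $\mathcal F$.* An *absence* lasts until the next visit to $\mathcal F^*$. One absence starts at time $0$, and a new one starts whenever the schedule leaves $\mathcal F$ while none is in progress. Let $A$ be the number of absences in the frame.

By Lemma 3(i), the schedule can leave $\mathcal F$ only by losing heavy links. In $\mathcal F\setminus\mathcal F^*$, their number increases with probability at least $1/(2N)$ and decreases with probability at most $e^{1-u}$, whatever the light weights are. The gambler's ruin bound, applied at each departure from $\mathcal F^*$, gives

$$\mathbb EA\le1+T(2Ne^{1-u})^{k/3}\le1+Te^{-(6k_0-1)w}.$$

Split the frame into periods of $3T_1$ slots. Let $A'$ count the complete periods that start during an absence. Each such period that visits $\mathcal F^*$ ends a different absence. Summing (10) gives

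$$\mathbb EA'/2\le\mathbb EA/p+(4N/T_1)\,\mathbb ED.$$

The time $T_{out}$ spent outside $\mathcal F$ is at most $3T_1(A'+A+1)$. Hence

$$\mathbb ET_{out}\le Te^{-15w}+24N\,\mathbb ED.\tag{11}$$

*3) Averaging inside $\mathcal F$.* Let $P$ be the Glauber kernel with fixed weights $(v,z)$ in which moves that leave $\mathcal F$ are rejected. It is reversible with respect to $\pi=\pi_{v,z}$.

We use the canonical path bound [15]. It states that the inverse spectral gap is at most the maximum, over transitions $(\alpha,\alpha')$, of

$$\frac1{\pi(\alpha)P(\alpha,\alpha')}\sum\pi(\sigma)\pi(\sigma')\cdot(\text{length of the path from }\sigma\text{ to }\sigma'),$$

where the sum is over the pairs whose chosen path uses that transition.

Join $\sigma$ to $\sigma'$ as follows. Switch off the light links and fill a window. Slide the window one position at a time to a window containing $\sigma'$, and then reverse the first two steps. Every state on this path has probability at least $e^{-w-o(w)}\min\{\pi(\sigma),\pi(\sigma')\}$. Also $\pi(\alpha)P(\alpha,\alpha')\ge\min\{\pi(\alpha),\pi(\alpha')\}/(2N)$. There are at most $2^{4m}$ pairs, and the paths have length $O(m)$. So the inverse gap is at most $e^{w+o(w)}$.

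Let $\phi(\sigma)=\sigma_l-s_l(v,z)$ and $h=\int_0^\infty e^{t(P-I)}\phi\,dt$. Then $h-Ph=\phi$. The integrand is bounded by $\min\{1,e^{-t\cdot\mathrm{gap}}/\min\pi\}$, and $\log(1/\min\pi)=O(mw)$. So $\|h\|_\infty\le e^{w+o(w)}$. Extend $h$ by zero outside $\mathcal F$.

From a schedule in $\mathcal F$, the actual transition differs from $P$ for three reasons:

- The heavy weights and the floor have moved, by at most $T/r\le e^{-15w}$.
- The schedule may leave $\mathcal F$.
- An unblocked light link with a nonempty queue may be selected. The probability of this is at most twice the probability that a light packet is served in the slot.

Summing the increments of $h(x(t))$ over the frame therefore gives

$$\Big|\mathbb E\sum_{t=1}^T\phi(x(t))\Big|\le e^{w+o(w)}\big(1+Te^{-15w}+\mathbb ET_{out}+\mathbb ED\big).$$

With (11), this proves the first claim.

If a light link $l$ starts with at least $T$ packets, then $D\ge\sum_tx_l(t)$. Since $s_l(v,z)\ge e^{-o(w)}$, the second claim follows from the first. ■

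## APPENDIX D

*Proof of Lemma 6:* Let $H$ be the set of heavy links of a schedule in $\mathcal F$, and suppose that $H$ lies in exactly $j(H)+1$ windows. These windows are consecutive. Classify the possible light sets by the first of these windows that contains them. Their total Gibbs weight is

$$(1+e^z)^k+j(H)e^z(1+e^z)^{k-1}.$$

So the law of $H$ is proportional to

$$\exp\Big(\sum_{i\in H}v_i\Big)\Big(1+j(H)\frac{e^z}{1+e^z}\Big).\tag{12}$$

For $\|v-u\mathbf1\|_\infty\le1/m$, the first factor lies between $e^{u|H|-1}$ and $e^{u|H|+1}$. The second lies in $[1,k]$. There are at most $mk^j$ sets of size $k-j$. Hence, uniformly in $z$:

- each full window has probability at least $m^{-O(1)}$;
- each full window with one link removed has probability at least $m^{-O(1)}e^{-u}$;
- $\mathbb P(|H|<k)\le m^{O(1)}e^{-u}$.

Choose $i$ with $|\Delta_i|=\|\Delta\|_\infty$. Comparing a full window containing $i$ with the same window without $i$, we get

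$$\sum_i\Delta_i\big(s_i(v,z)-s_i(u\mathbf1,z)\big)=\int_0^1\mathrm{Var}_{u\mathbf1+t\Delta,\,z}\Big(\sum_{i\in H}\Delta_i\Big)dt\ge m^{-O(1)}e^{-u}\|\Delta\|_\infty^2.$$

The logarithmic derivative of (12) with respect to $z$ lies in $[0,1]$, and it vanishes when $|H|=k$. Thus $|\partial_zs_i|\le m^{O(1)}e^{-u}$. Since $|z-\eta u|\le\eta\|\Delta\|_\infty$, replacing $s_i(u\mathbf1,z)$ by $s(u)$ changes the left side by at most $\eta\,m^{O(1)}e^{-u}\|\Delta\|_\infty^2$. This is negligible because $\eta\le1/\Gamma$, and the first claim follows.

Taking $\Delta$ to be a small multiple of $\mathbf1$ gives $s'(u)\ge e^{-2w}$. Finally, the derivative of a marginal with respect to any one of the $2m$ weights is a covariance of two indicators. It is at most $1/4$ in absolute value, so $s'(u)\le m$. ■

## REFERENCES

[1] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automatic Control*, 1992.

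[2] L. Jiang and J. Walrand, "A distributed CSMA algorithm for throughput and utility maximization in wireless networks," *IEEE/ACM Trans. Networking*, 2010.

[3] S. Rajagopalan, D. Shah, and J. Shin, "Network adiabatic theorem: an efficient randomized protocol for contention resolution," *ACM SIGMETRICS*, 2009.

[4] D. Shah and J. Shin, "Randomized scheduling algorithm for queueing networks," arXiv:0908.3670.

[5] J. Ghaderi and R. Srikant, "On the design of efficient CSMA algorithms for wireless networks," arXiv:1003.1364.

[6] J. Ghaderi, S. Borst, and P. Whiting, "Queue-based random-access algorithms: fluid limits and stability issues," arXiv:1302.5945.

[7] N. Bouman, S. Borst, and J. van Leeuwaarden, "Delay performance and mixing times in random-access networks," arXiv:1305.3774.

[8] E. Castiel, S. Borst, L. Miclo, F. Simatos, and P. Whiting, "Induced idleness leads to deterministic heavy traffic limits for queue-based random-access algorithms," arXiv:1904.03980.

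[9] L. Jiang, M. Leconte, J. Ni, R. Srikant, and J. Walrand, "Fast mixing of parallel Glauber dynamics and low-delay CSMA scheduling," arXiv:1008.0227.

[10] D. Shah, D. Tse, and J. Tsitsiklis, "Hardness of low delay network scheduling," *IEEE Trans. Information Theory*, 2011.

[11] D. Shah, J. Shin, and P. Tetali, "Efficient distributed medium access," arXiv:1104.2380.

[12] J. Owen and J. Horowitz, "Size limits sensitivity in all kinetic schemes," arXiv:2112.07777.

[13] R. Hearn and E. Demaine, "PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation," *Theoretical Computer Science*, 2005.

[14] V. Anantharam and P. Tsoucas, "A proof of the Markov chain tree theorem," *Statistics and Probability Letters*, 1989.

[15] D. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., American Mathematical Society, 2017.
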